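\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cP}{{\cal P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\titleinfo}{Power-law delay of random-matrix spectral statistics in Haar-random Floquet circuits of fixed local dimension}

\begin{document}

\title{\titleinfo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the onset of random matrix theory (RMT) in the spectra of disordered local Floquet circuits with $V$ sites of fixed dimension $q$. Large-$q$ calculations give a Thouless time of order $\ln V$ at most. We prove that at every finite $q$, in every spatial dimension, the onset in a typical sample is delayed to a power of $V$, provided the gates are independent with densities bounded above and below. This class includes the random phase model and Haar brickwork circuits. With high probability the form factor of a sample lies outside $[e^{-V^{1/4}},e^{V^{1/4}}]$ at all times up to $V^c$, where $c>0$ depends on $q$ and the architecture. The ensemble-averaged form factor obeys a similar bound for all but a vanishing fraction of the ensembles obtained by a small random change of the local gate distribution. For the random phase model we identify a mechanism, frozen orbitals, that gives explicit bounds at every coupling strength. In particular, at $q=2$ the averaged form factors of open chains of lengths $\ell$ and $2\ell+1$ never follow the ramp together. For the unperturbed model with $q\geq3$, the behaviour of the average alone remains open.
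\end{abstract}

\maketitle

The levels of a chaotic quantum system are correlated like the eigenvalues of a random matrix \cite{BGS}, but only on fine enough scales. In the time domain, agreement with random matrix theory (RMT) begins at the Thouless time $t_{\rm Th}$. For one particle in a disordered conductor this is the time needed to diffuse across the sample \cite{AS}.

A periodically driven many-body system without conserved densities has nothing that diffuses, and it is less clear what sets $t_{\rm Th}$. The standard answer comes from the random phase model of Chan, De Luca and Chalker \cite{CDC}. When the local Hilbert space dimension $q$ tends to infinity, its spectral form factor becomes the partition function of a Potts model. They obtained $t_{\rm Th}\propto\ln L$ for a chain of length $L$, and a finite ordering time in dimension $d>1$. Dilute Potts excitations add a delay that is logarithmic in the number of sites $V$ (see also \cite{CSHD}). Logarithmic scaling has since been derived at large $q$ for all moments of the form factor \cite{Lyapunov} and inferred, under further assumptions, for qubit circuits \cite{GC}. Ref.~\cite{Lectures} gives a recent account.

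These results either take $q\to\infty$ first or extrapolate from short times. Ref.~\cite{CDC} asked whether they are generic, and argued heuristically that rare weak links modify them in one dimension. Our aim is to examine the opposite order of limits, with $q$ fixed and $V$ large. We prove that RMT statistics are then delayed to a power of $V$, in every dimension and however strong the coupling. The proofs use no expansion and make no assumption about ergodicity.

Let $W$ be the Floquet operator. For integer $t\geq1$ we write
\begin{equation}
\cK(t)=|\Tr W^t|^2,\qquad K^{(k)}(t)=\langle \cK(t)^k\rangle ,
\end{equation}
where $\langle\ldots\rangle$ is the ensemble average. The spectral form factor is $K=K^{(1)}$. For a Haar-random $N\times N$ unitary \cite{DE},
\begin{equation}\label{RMT}
K^{(k)}(t)=k!\,t^k\qquad (kt\leq N).
\end{equation}
For $t\ll N$ the average therefore follows the ramp $K(t)=t$, and $\cK(t)/t$ is exponentially distributed. One can test RMT using the average, the higher moments, or a single sample smoothed over a window of times \cite{Prange}. Each test defines a Thouless time, and we state below which test is meant.

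Our main example is the random phase model (RPM) \cite{CDC}, with $W=W_2W_1$. Here $W_1=\bigotimes_xU_x$ is a product of independent Haar-random $q\times q$ unitaries, one for each site of a lattice. The factor $W_2$ is diagonal in the basis of orbitals $a_x=1,\ldots,q$, with entries
\begin{equation}
\exp\Big(i\sum_{\langle xy\rangle}\varphi^{xy}_{a_x,a_y}\Big).
\end{equation}
The phases on the bonds $\langle xy\rangle$ are independent centred Gaussians of variance $\varepsilon>0$.

Our first three results hold more generally. Let $W$ be a product of gates on $V$ sites of dimension $q\geq2$, each gate occurring once. A gate is either a general unitary on a few sites or a diagonal one, which we regard as a list of phases. The \emph{cell} of a site is the list of all gates that act on it. We assume that $n\geq c_0V$ sites have disjoint cells of the same form, each containing at least one general gate. These cells $g_1,\ldots,g_n$ take values in a group
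\begin{equation}
\cG=\prod_jU(D_j),\qquad m=\dim\cG=\sum_jD_j^2 .
\end{equation}
They are independent of one another and of the other gates, and have a density $\rho$ with respect to the Haar measure $dg$. Nothing else is assumed about the other gates.

We call the ensemble \emph{regular} if $b\leq\rho\leq B$ for some constants $b,B>0$. The RPM on the $d$-dimensional hypercubic lattice is regular, with $m=(2d+1)q^2$. So are Haar brickwork circuits \cite{PRX} in any dimension, with $m=2q^4$ for a chain. The positive constants $c$ and $C$ below may depend on $\cG$, $\rho$, $c_0$ and the integer $\kappa$ in Theorem~\ref{T2}. They never depend on $V$ or $t$.

The first result concerns single samples.

\begin{theorem}\label{T1}
For a regular ensemble, all $t\geq1$, $\lambda\geq1$ and real $y$,
\begin{equation}\label{anti}
\Prob\big(|\ln\cK(t)-y|\leq\lambda\big)\leq C\left(\frac{\lambda\,t^{2m+2}}{\sqrt V}\right)^{1/4}.
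\end{equation}
In particular, with probability at least $1-CV^{-1/32}$,
\begin{equation}\label{sample}
|\ln\cK(t)|>V^{1/4}\quad\text{for all } t\leq V^{1/(16m+48)} .
\end{equation}
\end{theorem}

When Eq.~\eqref{sample} holds, the mean of $\cK(t)$ over any window of these times is either below $e^{-V^{1/4}}$ or above $e^{V^{1/4}}/V$. RMT would make it of order $t$. The Thouless time of a typical sample is therefore at least a power of $V$.

The second result concerns $K(t)$, the quantity used to define $t_{\rm Th}$ in Ref.~\cite{CDC}. We perturb the density $\rho$ slightly and at random, once for all sizes and times.

\begin{theorem}\label{T2}
Fix an integer $\kappa\geq0$ and let $\gamma=2m+\kappa+2$. There are smooth real functions $\psi_1,\psi_2,\ldots$ on $\cG$, independent of $\rho$ and $V$, with $\int\psi_s\,dg=0$ and $\sum_s\|\psi_s\|_{C^\kappa}<\infty$, for which the following holds. Let $\rho$ be regular, let $\sigma>0$ be small enough, and replace $\rho$ by
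\begin{equation}\label{family}
\rho_\eta=\rho+\sigma\sum_{s\geq1}\eta_s\psi_s ,
\end{equation}
with $\eta_s$ independent and uniform on $[-1,1]$. Then, with probability at least $1-C\sigma^{-1}V^{-1/4}$ over $\eta$, the form factor averaged over the ensemble $\rho_\eta$ satisfies
\begin{equation}\label{average}
|\ln K(t)|>V^{1/2}\quad\text{for all } t\leq V^{1/(4\gamma+4)} .
\end{equation}
\end{theorem}

A logarithmic Thouless time for $K(t)$ is thus exceptional among regular ensembles, in the sense of prevalence \cite{HSY}, if it occurs at all. The next result shows what an exception would require. It also gives a weaker bound for ensembles that are not regular.

\begin{theorem}\label{T3}
For every regular ensemble and all $t\geq1$,
\begin{equation}\label{ratio}
K(t)\geq \exp\big(cV/t^{2m}\big)\,\big\langle|\Tr W^t|\big\rangle^2 .
\end{equation}
If $\rho\geq b>0$ only on some nonempty open subset of $\cG$, the same holds with $t^{2m}$ replaced by $e^{Ct}$.
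\end{theorem}

In RMT the ratio $K/\langle|\Tr W^t|\rangle^2$ is close to $4/\pi$. For $t\ll V^{1/2m}$, a regular ensemble can have $K(t)\approx t$ only if the trace is far below its RMT size in most samples. The second statement covers gates confined to an arbitrarily small open set. Even then, and in every dimension, RMT statistics cannot appear before a time of order $\ln V$.

The exponents in these general bounds are small. For the RPM a specific mechanism gives much larger ones. We use a subscript $L$ for an open chain of $L$ sites.

\begin{theorem}\label{T4}
The RPM has the following properties for every $\varepsilon>0$.

(a) Let $q=2$, $t\geq3$ and $\beta\geq1$. If $K_\ell(t)\geq0.9\,\beta t$, then $K_{2\ell+1}(t)\geq1.2\,\beta t$.

(b) Let $k\geq2$, $L\geq8$ and $t\geq32$. If $t/2\leq K_\ell(t)\leq2t$ for all $\ell$ with $L/4\leq\ell\leq L$, then
\begin{equation}\label{chain}
\frac{K^{(k)}_L(t)}{K_L(t)^k}\geq\frac L4\Big(\frac t{64}\Big)^k(2t)^{1-q}.
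\end{equation}

(c) On a periodic hypercubic lattice, let $K'$ be the form factor with one site removed, and $K''$ the form factor with that site reduced to $q-1$ orbitals. If $K'(t)+K''(t)\geq\frac32K(t)$, then
\begin{equation}\label{torus}
\frac{K^{(2)}(t)}{K(t)^2}\geq1+\frac V9\,(9t)^{1-q}.
\end{equation}

(d) For every integer $k\geq q$, on open or periodic chains,
\begin{equation}\label{growth}
\limsup_{t\to\infty}\,\liminf_{L\to\infty}\frac{\ln K^{(k)}_L(t)}{L}\geq(k-q+1)\ln q .
\end{equation}
\end{theorem}

Part (a) involves only the average. Qubit chains of lengths $\ell$ and $2\ell+1$ are never both within $10\%$ of a ramp at $t\geq3$, whether its slope is that of the unitary class ($\beta=1$) or the orthogonal class ($\beta=2$). One of them therefore has a Thouless time at least of order $2^\ell$. This is consistent with the absence of an ergodic phase at $q=2$ in the numerical results of Ref.~\cite{CDC}, although it does not imply localisation.

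The hypotheses in (b) and (c) hold when the averages follow the ramp, so these parts show that different predictions of RMT are incompatible. On a hypercubic lattice, the three averages and $K^{(2)}$ can all have RMT form only for $t\gtrsim V^{1/(q-1)}$. On chains with $q\geq4$ the corresponding condition is $t\gtrsim L^{1/(q-3)}$. For long chains with $q=3$, the case simulated in Ref.~\cite{CDC}, the first two moments cannot both have RMT form across the lengths in (b) at any time $32\leq t\leq3^{L/4}$.

Part (d) needs no such hypothesis. Ref.~\cite{Lyapunov} proposed that in a chaotic phase the growth rate in Eq.~\eqref{growth} tends to zero at late times for every $k$. At finite $q$ the RPM has this property at no coupling strength.

We now turn to the derivation. Theorems \ref{T1}--\ref{T3} rest on two properties of $\cK(t)$. Let $\cP_t$ be the space of polynomials on $\cG$ that have degree at most $t$ in the entries of each factor $U(D_j)$, and at most $t$ in their complex conjugates.

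(P1) As a function of any one cell $g_i$, $\cK(t)$ is non-negative and belongs to $\cP_t$.

(P2) There is a point $g^*_t\in\cG$ such that $\cK(t)=0$ whenever some $g_i=g_t^*$, whatever the other gates may be.

The first holds because each gate occurs $t$ times in $W^t$. For the second, let one gate of the cell act on its site as $v={\rm diag}(e^{2\pi ia/qt})_{a=1}^q$ and trivially elsewhere, and set the other gates of the cell to the identity. Then $W=v\otimes W'$, and $\Tr v^t=0$.

Both properties survive averaging over gates outside the cells. For the RPM at times not divisible by $q$, they also hold if the cells are replaced by the single gates $U_x$, with $g_t^*$ the cyclic shift of the orbitals, because the site then has no closed path of length $t$. At these times we may take $m=q^2$. Theorem~\ref{T1} then applies to $\cK(t)$ averaged over all the couplings, and Theorem~\ref{T2} changes only the distribution of the $U_x$.

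To prove Theorem~\ref{T2}, note that $\cP_t$ contains the constants and is invariant under complex conjugation and translations of $\cG$. Its dimension is at most $(t+1)^{2m}$. If $\{p_\alpha\}$ is a real orthonormal basis for the Haar measure, translation invariance gives $\sum_\alpha p_\alpha(g)^2=\dim\cP_t$ for all $g$. Hence
\begin{equation}\label{sup}
\sup|p|^2\leq(t+1)^{2m}\int|p|^2\,dg\qquad(p\in\cP_t).
\end{equation}
The function $Q_t(g)=\sum_\alpha p_\alpha(g_t^*)p_\alpha(g)$ satisfies $|Q_t|\leq(t+1)^{2m}$, and $\int Q_t\,p\,dg=p(g_t^*)$ for $p\in\cP_t$. By (P1) and (P2),
\begin{equation}\label{kill}
\int Q_t\,dg=1,\qquad\int Q_t(g_i)\,\cK(t)\,dg_i=0 .
\end{equation}
Along a one-parameter subgroup of unit speed, any $p\in\cP_t$ is a sum of exponentials with real frequencies of size at most $Ct$. Its derivative is again in $\cP_t$. Bernstein's inequality therefore gives
\begin{equation}\label{bern}
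\|p\|_{C^\kappa}\leq Ct^\kappa\sup|p| .
\end{equation}

Set $\psi_s=s^{-\gamma}(1-Q_s)$, so that $\int\psi_s\,dg=0$ and $\|\psi_s\|_{C^\kappa}\leq Cs^{-2}$. For small $\sigma$ we have $b/2\leq\rho_\eta\leq2B$ for every $\eta$. Differentiating $K(t)$ with respect to $\eta_t$ gives $n$ terms. In the $i$th, the density $\rho_\eta(g_i)$ is replaced by $\sigma t^{-\gamma}[1-Q_t(g_i)]$. By Eq.~\eqref{kill} we may drop $Q_t$, and since $1\geq\rho_\eta/2B$,
\begin{equation}
\frac{\partial K(t)}{\partial\eta_t}\geq\frac{\sigma n}{2Bt^\gamma}\,K(t).
\end{equation}
If $K(t)$ vanishes for one $\eta$, it vanishes for all, and $|\ln K(t)|=\infty$. Otherwise $\ln K(t)$ increases with $\eta_t$ at a rate of at least $\sigma n/2Bt^\gamma$, whatever the other $\eta_s$. It follows that
\begin{equation}
\Prob_\eta\big(|\ln K(t)|\leq\lambda\big)\leq\frac{2B\lambda t^\gamma}{\sigma n}.
\end{equation}
Taking $\lambda=V^{1/2}$ and summing over $t\leq V^{1/(4\gamma+4)}$ proves Theorem~\ref{T2}.

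The other proofs are given in full in the supplementary material, and we outline them here. Theorem~\ref{T3} follows from a similar reweighting.

For Theorem~\ref{T1}, one would like to say that each nearly isolated site multiplies the trace by an independent factor. This cannot be justified by bounding the change in $W$, because the trace is a sum of $q^V$ phases that cancel almost completely. We use an exact monotonicity instead. Along a suitable curve through $g_t^*$, $\cK(t)$ is a rational function of the curve parameter. If this parameter has a Cauchy distribution, each zero makes a contribution to the mean of $\ln\cK(t)$ that increases with the width, and the zero supplied by (P2) contributes a definite amount. Narrowing the distribution in $M$ cells thus lowers $\ln\cK(t)$ by at least $M$ on average, with fluctuations of order $t\sqrt M$ at most. Yet if the cells are chosen at random and $M\ll\sqrt V/t^{2m}$, the change is statistically undetectable. The distribution of $\ln\cK(t)$ must therefore be broad.

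Theorem~\ref{T4} comes from histories in which one site $x$ stays in a single orbital for all $t$ steps. Its neighbours then feel only fixed phases, which can be absorbed into their Haar unitaries. These histories do not interfere on average with any others. For the RPM on any graph $G$ we obtain
\begin{equation}\label{frozen}
K_G(t)\geq f(t)\,K_{G\setminus x}(t),\qquad f(t)=q\binom{t+q-1}{q-1}^{-1}.
\end{equation}
The weight $f(t)$ vanishes as $q\to\infty$ at fixed $t\geq2$, so it is absent from the Potts mapping. At fixed $q$ it decays only as $q!\,t^{1-q}$. In a chain a frozen site also cuts the system in two, and each part then carries its own ramp.

Frozen orbitals are a candidate for the more effective weak-link mechanism whose existence was raised in Ref.~\cite{CDC}. The weak bonds considered there, following Ref.~\cite{NRH}, occur with probability of order $t^{-(q-1)^2/2}$, which is smaller than $f(t)$ at late times when $q>3$. With the extra factor of $t$ from the cut, Eq.~\eqref{frozen} suggests that pairing domains grow no faster than $t^{q-2}$, which is linear in time at $q=3$. This last inference is heuristic.

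Our bounds do not contradict the large-$q$ and semiclassical calculations \cite{CDC,Lyapunov,KFB}, since the exponents vanish as $q\to\infty$. They show that the order of limits matters. Nor do they conflict with the proofs of the ramp for dual-unitary circuits \cite{BKP1,BKP2} and for Hamiltonians built from them \cite{Ippoliti}, because dual-unitary gates form a set of Haar measure zero. By Theorem~\ref{T3}, however, smoothing such an ensemble to a continuous density rules out RMT statistics at fixed $t$ as $V\to\infty$.

Large sample-to-sample fluctuations at fixed $t$ were studied in one dimension in Refs.~\cite{Lyapunov,GC}, numerically and at large $q$. The contribution of Theorem~\ref{T1} is a proof, in any dimension, that they persist to polynomial times. Its general strategy, a change of measure that is small in total variation, is due to Chatterjee \cite{Chatterjee} and is related to the fluctuation bounds of Aizenman and Wehr \cite{AW}.

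Several questions remain open. We have not shown that the average $K(t)$ alone departs from the ramp in the unperturbed RPM with $q\geq3$, or in unperturbed Haar brickwork circuits. Theorems \ref{T1} and \ref{T2} do not determine the sign of the deviation, although we expect an enhancement at late times. We have no upper bounds on $t_{\rm Th}$, so we do not know whether the exponents in Theorem~\ref{T4} are exact. Finally, logarithmic scaling may still hold at finite $q$ for ensembles that keep every gate away from decoupled and frozen configurations.

\onecolumngrid
\newpage

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary Material \\ \titleinfo}
\end{center}
This supplement contains:
\begin{itemize}
\item The proof of Theorem~\ref{T1}, on single samples.
\item The proof of Theorem~\ref{T3}, comparing average and typical traces.
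\item The proofs of Eq.~\eqref{frozen} and Theorem~\ref{T4}, on the random phase model.
\end{itemize}

\section{Fluctuations of the form factor in a single sample}

We begin with a statement in one real variable. Fix $t$ and set $\delta=(200\,mt)^{-2}$. Let $\nu_0$ and $\nu_1$ be the centred Cauchy distributions of widths $\delta$ and $e^{-3}\delta$, each conditioned on $\delta^2\leq|r|\leq1$.

\begin{lemma}\label{L1}
Let $R\not\equiv0$ be a rational function with at most $2mt$ zeros and at most $2mt$ poles in $\mathbb C$, counted with multiplicity. Suppose that $R(0)=0$ and that $R$ has no pole in the open unit disc. Then $X=\ln|R(r)|$ satisfies
\begin{equation}
\int X\,d\nu_0-\int X\,d\nu_1\geq1,\qquad {\rm Var}_{\nu_a}X\leq128\,m^2t^2\quad(a=0,1).
\end{equation}
\end{lemma}

\noindent\emph{Proof.} First omit the conditioning. A Cauchy variable of width $w$ can be written as $r=iw(1+\zeta)/(1-\zeta)$, with $\zeta$ uniform on the unit circle. For $z\in\mathbb C$,
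\begin{equation}
\ln|r-z|=\ln|(iw-z)+(iw+z)\zeta|-\ln|1-\zeta| .
\end{equation}
The Fourier series of the logarithm shows that $\ln|\alpha+\alpha'\zeta|$ has mean $\ln\max(|\alpha|,|\alpha'|)$ and variance at most $\pi^2/12$. Hence $\ln|r-z|$ has standard deviation less than $2$ and mean
\begin{equation}
I_z(w)=\tfrac12\ln\big[({\rm Re}\,z)^2+(|{\rm Im}\,z|+w)^2\big].
\end{equation}
For every $z$ this increases with $w$. Moreover $I_0(w)=\ln w$, and $I_z'(w)\leq1$ when $|z|\geq1$.

Up to a constant, $X$ is the sum of $\ln|r-z|$ over the zeros of $R$ minus the same sum over its poles. Its standard deviation is therefore at most $8mt$. When $w$ is raised from $e^{-3}\delta$ to $\delta$, the zero at the origin adds $3$ to the mean, the other zeros add non-negative amounts, and the poles subtract at most $2mt\delta\leq1$. The mean thus rises by at least $2$.

For either width, the event removed by conditioning has probability at most $(2/\pi)(\delta^2/w+w)\leq14\delta$. By the Cauchy--Schwarz inequality, conditioning changes the mean by at most $8mt\sqrt{14\delta}/(1-14\delta)<1/2$. It multiplies the variance by at most $(1-14\delta)^{-1}<2$. \hfill$\square$

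\medskip
\noindent\emph{Proof of Theorem~\ref{T1}.} We condition throughout on the gates outside the cells, and use only (P1), (P2) and $\rho\geq b$. Let $E$ be the event $|\ln\cK(t)-y|\leq\lambda$, with $\ln0=-\infty$.

\emph{Curves through $g_t^*$.} Identify $\mathbb R^m$ with the Hermitian block-diagonal matrices with blocks of sizes $D_j$, using the Hilbert--Schmidt norm. For a unit vector $\omega$ and real $r$, set
\begin{equation}
g(r\omega)=g_t^*\,(1+ir\omega)(1-ir\omega)^{-1}\in\cG .
\end{equation}
Each entry of the $j$th block is a polynomial in $r$ of degree at most $D_j$, divided by $\det(1-ir\omega_j)$. By (P1), if one cell equals $g(r\omega)$ and the others are fixed, then $\cK(t)$ is a polynomial in $r$ of degree at most $2t\sum_jD_j\leq2mt$, divided by $\det(1+r^2\omega^2)^t$. There are at most $2mt$ poles, and they have modulus at least $1$ because $\|\omega\|\leq1$. By (P2) there is a zero at $r=0$. Lemma~\ref{L1} therefore applies unless the function vanishes identically.

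Let $\tilde\nu_a$ be the distribution of $g(r\omega)$ when $\omega$ is uniform on the unit sphere and $r$ is independent with distribution $\nu_a$. The vector $r\omega$ lies in the shell $\delta^2\leq|r\omega|\leq1$, where its Lebesgue density is at most $C\delta^{-1}\delta^{-2(m-1)}\leq Ct^{4m}$. The map $g$ is a diffeomorphism onto an open subset of $\cG$. Its Jacobian with respect to Haar measure does not depend on $g_t^*$ and is bounded below on the unit ball. Since $\rho\geq b$,
\begin{equation}\label{density}
\frac{d\tilde\nu_a}{\rho\,dg}\leq Ct^{4m}.
\end{equation}

\emph{Modified ensembles.} Let $M\leq n$ be a positive integer, and form $M$ disjoint groups of $\lfloor n/M\rfloor$ cells. For $0\leq j<M$ define a distribution $\Prob_j$ as follows. Choose one cell uniformly in each group. Draw it from $\tilde\nu_1$ in the first $j$ groups, and from $\tilde\nu_0$ in the others. Draw all remaining cells from $\rho$.

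The likelihood ratio $d\Prob_j/d\Prob$ is a product of $M$ independent factors, one for each group. Each factor is the average over its group of the density in Eq.~\eqref{density}. It has mean $1$ and variance at most $Ct^{4m}M/n$. The product thus has variance at most $\exp(Ct^{4m}M^2/n)-1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{TV}
|\Prob_j(E)-\Prob(E)|\leq C\,\frac{Mt^{2m}}{\sqrt n}.
\end{equation}
Here we have used that the bound is trivial when $Mt^{2m}\geq\sqrt n$.

\emph{Shift of the form factor.} Condition on the positions of the chosen cells, on their directions $\omega$, and on all the other cells. These data have the same distribution under every $\Prob_j$. Given them, $\cK(t)$ is a rational function of independent variables $r_1,\ldots,r_M$. If it vanishes identically, $E$ does not occur. Otherwise $\ln\cK(t)$ is square integrable, because the logarithm of the modulus of a nonzero polynomial is locally square integrable and the $r_i$ have bounded densities of compact support. For almost all values of the other variables, Lemma~\ref{L1} applies in each $r_i$.

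Let $\Psi_j$ be the conditional mean of $\ln\cK(t)$ under $\Prob_j$. Passing from $j$ to $j+1$ changes the distribution of one variable from $\nu_0$ to $\nu_1$, so
\begin{equation}
\Psi_{j+1}\leq\Psi_j-1 .
\end{equation}
The Efron--Stein inequality \cite{ES} states that the variance of a function of independent variables is at most the sum of its expected variances in each variable separately. The conditional variance of $\ln\cK(t)$ is therefore at most $128\,m^2t^2M$.

For $\tau>0$, at most $2(\lambda+\tau)+1$ values of $j$ satisfy $|\Psi_j-y|\leq\lambda+\tau$. For every other $j$, Chebyshev's inequality bounds the conditional probability of $E$ by $128\,m^2t^2M/\tau^2$. Take $\tau=(tM)^{2/3}$, and average over $j$ and over the conditioning. With Eq.~\eqref{TV} this gives
\begin{equation}\label{three}
\Prob(E)\leq C\left[\frac\lambda M+\Big(\frac{t^2}M\Big)^{1/3}+\frac{Mt^{2m}}{\sqrt n}\right].
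\end{equation}

\emph{Choice of $M$.} Let $\theta=\lambda t^{2m+2}/\sqrt n$. We may assume $\theta\leq1/16$, since otherwise Eq.~\eqref{anti} is trivial. Take $M=\lceil\lambda t^2\theta^{-3/4}\rceil$, which is at most $2\theta^{1/4}\sqrt n/t^{2m}\leq n$. Each of the three terms in Eq.~\eqref{three} is then at most $2\theta^{1/4}$. As $n\geq c_0V$, this proves Eq.~\eqref{anti}.

Finally set $y=0$, $\lambda=V^{1/4}$ and $T=V^{1/(16m+48)}$. The sum of Eq.~\eqref{anti} over $t\leq T$ is at most $C(\lambda T^{2m+6}/\sqrt V)^{1/4}=CV^{-1/32}$, which proves Eq.~\eqref{sample}. \hfill$\square$

\section{Comparison of average and typical traces}

\noindent\emph{Proof of Theorem~\ref{T3}.} Let $\Lambda\geq1$ be such that
\begin{equation}\label{Lambda}
\sup|p|^2\leq\Lambda\int|p|^2\rho\,dg\qquad\text{for all }p\in\cP_t .
\end{equation}
For a regular ensemble, Eq.~\eqref{sup} allows $\Lambda=(t+1)^{2m}/b$.

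If $\rho\geq b$ only on an open set $O$, we use the following spectral inequality \cite{JL}. On a compact connected Riemannian manifold, for each nonempty open $O$ there is a constant $C$ such that $\|p\|_{L^2}\leq Ce^{C\Omega}\|p\|_{L^2(O)}$ whenever $p$ is a combination of Laplace eigenfunctions with eigenvalues at most $\Omega^2$. The space $\cP_t$ is invariant under the bi-invariant Laplacian of $\cG$. By Eq.~\eqref{bern} with $\kappa=2$, the eigenvalues on $\cP_t$ are at most $Ct^2$. Together with Eq.~\eqref{sup}, this allows $\Lambda=e^{Ct}$.

In either case let $Q$ be the real element of $\cP_t$ with $\int Q\,p\,\rho\,dg=p(g_t^*)$ for all $p\in\cP_t$. Taking $p=1$ and $p=Q$, and using Eq.~\eqref{Lambda}, we find
\begin{equation}
\int Q\rho\,dg=1,\qquad\int Q^2\rho\,dg=Q(g_t^*)\leq\Lambda,\qquad|Q|\leq\Lambda .
\end{equation}
The variables $\chi_i=[1-Q(g_i)]/4\Lambda$ are independent, with $\langle\chi_i\rangle=0$, $|\chi_i|\leq1/2$ and $\langle\chi_i^2\rangle\leq1/16\Lambda$. Put $Z=\prod_i(1-\chi_i)>0$.

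By (P1) and (P2), $\int Q(g_i)\,\cK(t)\,\rho(g_i)\,dg_i=0$ for all values of the other gates. Also $(1-\chi)^{-1}\leq1+\chi+2\chi^2$ for $|\chi|\leq1/2$. Therefore
\begin{equation}
\langle Z\,\cK(t)\rangle=\Big(1-\frac1{4\Lambda}\Big)^nK(t),\qquad\langle Z^{-1}\rangle\leq\Big(1+\frac1{8\Lambda}\Big)^n .
\end{equation}
The Cauchy--Schwarz inequality now gives $\langle|\Tr W^t|\rangle^2\leq\langle Z\,\cK(t)\rangle\langle Z^{-1}\rangle\leq e^{-n/8\Lambda}K(t)$. Inserting the two values of $\Lambda$ proves the theorem. \hfill$\square$

\section{Frozen orbitals in the random phase model}

Consider the RPM on a finite graph $G$, and fix a site $x$. Let $G\setminus x$ be the graph with $x$ removed, and let $G_x$ denote the model in which $x$ has $q-1$ orbitals. Put $u_x=|[U_x]_{11}|^2$. For a Haar unitary,
\begin{equation}\label{beta}
\Prob(u_x\geq1-s)=s^{q-1}\quad(0\leq s\leq1),\qquad\langle u_x^t\rangle=\binom{t+q-1}{q-1}^{-1}=\frac{f(t)}q .
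\end{equation}

\begin{lemma}\label{L2}
For all integers $k,t\geq1$,
\begin{align}
K^{(k)}_G(t)&\geq f(kt)\,K^{(k)}_{G\setminus x}(t),\label{cut}\\
\langle\cK(t)\,|\,u_x\rangle&\geq u_x^t\,\big[K_{G\setminus x}(t)+K_{G_x}(t)\big],\label{cond}
\end{align}
where the left side of Eq.~\eqref{cond} is the average at fixed $u_x$.
\end{lemma}

\noindent\emph{Proof.} Expand $F=\Tr W^t$ as a sum over closed paths in the orbital basis. Write $F=\sum_{\bf n}F_{\bf n}$, where $F_{\bf n}$ collects the paths on which site $x$ spends $n_a$ steps in orbital $a$. For a diagonal unitary $\Delta$, the substitution $U_x\to\Delta U_x$ preserves the Haar measure and $u_x$, and multiplies $F_{\bf n}$ by $\prod_a\Delta_{aa}^{n_a}$. Distinct $F_{\bf n}$ are therefore orthogonal, even at fixed $u_x$. The same holds for the terms of $F^k$, grouped by their total occupation numbers.

The paths with $n_a=t$ contribute $([U_x]_{aa})^t\,\Tr\widetilde W^t$. Here $\widetilde W$ is the Floquet operator on $G\setminus x$, with the unitary $U_y$ of each neighbour $y$ of $x$ multiplied on the left by ${\rm diag}(e^{i\varphi^{xy}_{a,a'}})_{a'=1}^q$. By Haar invariance $\widetilde W$ is distributed as the RPM on $G\setminus x$, and it is independent of $U_x$. The term of $F^k$ with total occupation $kt$ in orbital $a$ is the $k$th power of this contribution. Keeping only these $q$ orthogonal terms and using Eq.~\eqref{beta} gives Eq.~\eqref{cut}. The case $k=1$ is Eq.~\eqref{frozen}.

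For Eq.~\eqref{cond} we keep the paths with $n_1=t$ and those with $n_1=0$. The first contribute $u_x^tK_{G\setminus x}(t)$. The second sum to $p(A)$, where $A$ is $U_x$ with its first row and column deleted. The polynomial $p$ is homogeneous of degree $t$, with coefficients that depend only on the other gates. If $U'$ is Haar distributed on $U(q-1)$, then $p(U')$ is the trace for the model $G_x$.

At fixed $u_x$, the distribution of $A$ is invariant under $A\to U'A$. Unitarity of $U_x$ gives $A^\dagger A\geq u_x$. Expand $p(Y)=\sum_\mu\Tr[\pi_\mu(Y)\Gamma_\mu]$ in the inequivalent irreducible components $\pi_\mu$ of $Y^{\otimes t}$. Each $\pi_\mu(A)$ is a restriction of $A^{\otimes t}$, so $\pi_\mu(A)^\dagger\pi_\mu(A)\geq u_x^t$. Schur orthogonality then gives
\begin{equation}
\int|p(U'A)|^2\,dU'=\sum_\mu\frac{\|\pi_\mu(A)\Gamma_\mu\|_{\rm HS}^2}{\dim\pi_\mu}\geq u_x^t\sum_\mu\frac{\|\Gamma_\mu\|_{\rm HS}^2}{\dim\pi_\mu}=u_x^t\int|p(U')|^2\,dU' .
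\end{equation}
After averaging over the other gates, the paths with $n_1=0$ contribute at least $u_x^tK_{G_x}(t)$. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{T4}.} We use repeatedly that $K^{(k)}$ factorises over the components of a graph.

(a) For $q=2$ we have $f(t)=2/(t+1)$. Apply Eq.~\eqref{cut} to the central site. For $t\geq3$ and $\beta\geq1$,
\begin{equation}
K_{2\ell+1}(t)\geq\frac{2K_\ell(t)^2}{t+1}\geq1.62\,\beta^2t\,\frac t{t+1}\geq1.2\,\beta t .
\end{equation}

For (b) and (c), let $Y=\cK(t)/K(t)$ and $h_x=\langle Y|u_x\rangle$. Here $K(t)>0$, because the identity lies in the support of the ensemble. The $u_x$ are independent, so the functions $h_x-1$ are the projections of $Y-1$ onto mutually orthogonal subspaces. Hence
\begin{equation}\label{bessel}
\sum_x\langle|h_x-1|^2\rangle\leq\langle Y^2\rangle-1 .
\end{equation}
The linear map $Y\mapsto(\langle Y|u_x\rangle-\langle Y\rangle)_x$ has norm at most $1$ on $L^2$ and at most $2$ on $L^\infty$. By Riesz--Thorin interpolation,
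\begin{equation}\label{RT}
\sum_x\langle|h_x-1|^k\rangle\leq2^k\langle Y^k\rangle\qquad(k\geq2).
\end{equation}

(b) For $L\geq8$, at least $L/4$ sites satisfy both $x-1\geq L/4$ and $L-x\geq L/4$. For each of them, Eq.~\eqref{cond} and the hypothesis give
\begin{equation}
h_x\geq u_x^t\,\frac{K_{x-1}(t)K_{L-x}(t)}{K_L(t)}\geq u_x^t\,\frac t8 .
\end{equation}
The event $u_x\geq1-1/2t$ has probability $(2t)^{1-q}$. On it $u_x^t\geq1/2$, so $h_x-1\geq t/16-1\geq t/32$. Substituting in Eq.~\eqref{RT} gives Eq.~\eqref{chain}.

(c) All sites are equivalent, so Eq.~\eqref{cond} gives $h_x\geq\frac32u_x^t$ for every $x$. The event $u_x\geq1-1/9t$ has probability $(9t)^{1-q}$. On it $u_x^t\geq8/9$, so $h_x-1\geq1/3$. Substituting in Eq.~\eqref{bessel} gives Eq.~\eqref{torus}.

(d) For a unitary $S$ of size $N$ and any integer $J\geq1$, positivity of the Fej\'er kernel gives
\begin{equation}
\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)|\Tr S^j|^2\geq JN .
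\end{equation}
Fix integers $s,\ell\geq1$. Apply this to the $s$th power of the Floquet operator of an open chain of $\ell$ sites, with $N=q^\ell$ and $J=2N$. The term $j=0$ equals $N^2$, and the other weights sum to less than $2N$. After averaging we find a time $t$ with
\begin{equation}
s\leq t\leq2sq^\ell,\qquad K_\ell(t)\geq q^\ell/2 .
\end{equation}

In a chain of $L$ sites, open or periodic, apply Eq.~\eqref{cut} successively to every $(\ell+1)$th site and to the at most $\ell$ sites left over. This leaves $\lfloor L/(\ell+1)\rfloor$ open chains of length $\ell$. Since $K_\ell^{(k)}\geq K_\ell^k$ and $f(kt)\geq(kt+1)^{1-q}$, at this value of $t$ we have
\begin{equation}
\liminf_{L\to\infty}\frac{\ln K^{(k)}_L(t)}L\geq\frac{k\ln(q^\ell/2)-(q-1)\ln(2ksq^\ell+1)}{\ell+1}.
\end{equation}
As $\ell\to\infty$ at fixed $s$, the right side tends to $(k-q+1)\ln q$. The supremum of the left side over $t\geq s$ is therefore at least this large for every $s$, which is Eq.~\eqref{growth}. \hfill$\square$

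\end{document}
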